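# CLOSING DUALITY GAPS IN BANACH SPACES BY PERTURBATIONS OF RANK ONE

Claude

*Autonomous unpublished manuscript*

**Rockafellar's dual convex programs are built from a convex function, a concave function and a linear transformation. We ask whether a duality gap can survive all small changes of the transformation alone. For closed proper functions on Banach spaces it cannot. A perturbation of rank one and arbitrarily small norm makes the dual program stably set, so that the two extrema, which may be infinite, agree. A perturbation of rank two does the same for the primal program. When the range space is reflexive and infinite-dimensional, rank one always suffices for the primal program if and only if the domain space is reflexive. We also find the exact distance from a program to stability. Under a condition on directions of recession, we show that every number inside a gap is the attained common value of arbitrarily close pairs of programs.**

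Let $E$ and $F$ be real Banach spaces and $A:E\to F$ a bounded linear transformation. Let $f$ be a lower semi-continuous proper convex function on $E$, with effective domain $C$. Let $g$ be an upper semi-continuous proper concave function on $F$, with effective domain $D$. In [14] Rockafellar studied the programs

$$\text{(P)}\qquad \text{minimize } f(x)-g(Ax)\ \text{ over } x\in E,$$

$$\text{(P}^*)\qquad \text{maximize } g^*(y^*)-f^*(A^*y^*)\ \text{ over } y^*\in F^*.$$

He called (P) *stably set* when it is consistent and its infimum does not fall infinitely fast as $g$ is translated. He proved that this is equivalent to $\inf(\mathrm P)=\max(\mathrm P^*)$, and that (P\*) is stably set exactly when $\min(\mathrm P)=\sup(\mathrm P^*)$.

The transformation $A$, which distinguishes this model from Fenchel's, is held fixed in [14]. Here we hold $f$ and $g$ fixed instead. Write $(\mathrm P_B)$ and $(\mathrm P^*_B)$ for the programs with $A+B$ in place of $A$. Can an arbitrarily small $B$ always make one of them stably set? If so, what rank must $B$ have?

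In finite dimensions, good behavior for almost all data is a familiar theme. Dür, Jargalsaikhan and Still [8] treat conic programs. Borwein and Moors [3] and Dinh and Pham [6] show that almost every linear image of a closed convex cone, or closed convex set, is closed. Our question cannot be settled by a genericity argument, because between Banach spaces the transformations *with* a gap may form a residual set (§8).

Perturbations of rank one are basic in the theory of the distance to ill-posedness, due to Renegar [12], Lewis [10], Peña [11], and Dontchev, Lewis and Rockafellar [7]. There they serve to destroy a surjectivity property. We use them in the opposite direction, where there may be no nearby program with such a property. Tsuchiya, Lourenço, Muramatsu and Okuno [16] close the gaps of asymptotically feasible semidefinite programs by shifting the objective and the right-hand side, and they study which values in the gap are approached. That changes $f$ and $g$. We know of no earlier answer to the questions above for general Banach spaces.

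Our main result is in §5. If (P) is not stably set, some arbitrarily small $B$ of rank one makes $(\mathrm P^*_B)$ stably set. No reflexivity, separability, consistency or interiority is assumed. In §6 we show that the distance from such an $A$ to the transformations for which (P) itself is stably set is

$$\inf\{\|Ax-y\|/\|x\| : x\in C,\ x\ne0,\ y\in D\}.$$

This number is zero whenever there is a gap. When it is zero, rank two suffices, and rank one suffices if both spaces are reflexive. If $E$ is not reflexive and $F$ is infinite-dimensional, rank two can be necessary. Values inside the gap are considered in §7, and §8 contains the counterexamples.

The main obstacle is a single equation. Suppose $x$ and $y^*$ satisfy the extremality conditions of [14] up to errors $z\in F$ and $x^*\in E^*$. To absorb the errors into $A$ we need $Bx=z$ and $B^*y^*=x^*$, and this forces $\langle x,x^*\rangle=\langle z,y^*\rangle$. Quadratic regularization, even in Hilbert space, gives these two numbers opposite signs. We obtain exact equality by applying the support-point method of Bishop and Phelps [2] and Brøndsted and Rockafellar [4] to the *cone* generated by a level set (§3).

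**2. The perturbed programs.** The facts of convex analysis used without comment may be found in [17]. "Rank one" and "rank two" will mean rank at most one and at most two. The transformation $x\mapsto\langle x,\beta\rangle b$ is denoted by $\beta\otimes b$. As in [14], the infinite extremum of an inconsistent program is regarded as attained. We write $p=\inf(\mathrm P)$ and $d=\sup(\mathrm P^*)$.

Let $W=E\times F$ carry the sum norm and $W^*=E^*\times F^*$ the maximum norm. For $w=(x,z)$ and $w^*=(x^*,y^*)$ put

$$[w,w^*]=\langle x,x^*\rangle-\langle z,y^*\rangle ,$$

$$\Phi(w)=f(x)-g(Ax+z),\qquad \Psi(w^*)=g^*(y^*)-f^*(A^*y^*+x^*).$$

Then $\Phi$ is lower semi-continuous, proper and convex, $\Psi$ is weak\* upper semi-continuous, proper and concave, and

$$\Psi(w^*)=\inf_w\{\Phi(w)-[w,w^*]\},\qquad \Phi(w)=\sup_{w^*}\{\Psi(w^*)+[w,w^*]\}.\tag{2.1}$$

The program $(\mathrm P_B)$ minimizes $\Phi(x,Bx)$, and $(\mathrm P_B^*)$ maximizes $\Psi(B^*y^*,y^*)$. For every $B$,

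$$\inf\Phi=\Psi(0)\le\sup(\mathrm P^*_B)\le\inf(\mathrm P_B)\le\Phi(0)=\sup\Psi .\tag{2.2}$$

By [14, Theorem 3], quoted above, it follows that

$$\begin{aligned}\inf(\mathrm P_B)=\inf\Phi\ &\Longrightarrow\ (\mathrm P_B)\text{ is stably set},\\ \sup(\mathrm P^*_B)=\Phi(0)\ &\Longrightarrow\ (\mathrm P^*_B)\text{ is stably set}.\end{aligned}\tag{2.3}$$

Let $h(z)=\inf_x\Phi(x,z)$. The program (P) is stably set if and only if either $p=-\infty$, or $p$ is finite and $h(z)\ge p-c\|z\|$ for some $c$ and all $z$. This is so, in particular, if $h$ is bounded above near $0$. If the lower semi-continuous hull of $h$ is proper, its value at $0$ is $d$. For these facts see [14, §§4–6].

We need the cones of recession

$$R=\{r\in W: [r,w^*]\le0 \text{ for all } w^*\in\operatorname{dom}\Psi\},$$

$$K=\{k\in W^*:[w,k]\le 0\text{ for all } w\in\operatorname{dom}\Phi\}.$$

Both are convex, $R$ is closed and $K$ is weak\* closed. By (2.1),

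$$\Phi(w+r)\le\Phi(w)\quad(r\in R),\qquad \Psi(w^*+k)\ge\Psi(w^*)\quad(k\in K).\tag{2.4}$$

We call $(x,z)$ *$\alpha$-flat* if $\|z\|<\alpha\|x\|$, and we call $(x^*,y^*)$ *$\alpha$-flat* if $\|x^*\|<\alpha\|y^*\|$. These conditions define open cones. An $\alpha$-flat point of $W$ lies on the graph of a transformation of rank one and norm less than $\alpha$. A subset of $W$ or $W^*$ is *grazing* if it contains $\alpha$-flat points for every $\alpha>0$.

A pair $(w,w^*)$ is *critical* if $[w,w^*]=0$ and $\Phi(w)=\Psi(w^*)$. This common number is necessarily finite, and we call it the *value* of the pair.

LEMMA 1. *Let $w=(x,z)$ and $w^*=(x^*,y^*)$ form a critical pair of value $\mu$. In each of the following cases there is a $B$, of the kind stated, with $\min(\mathrm P_B)=\max(\mathrm P^*_B)=\mu$.*

(a) *If $\langle z,y^*\rangle\ne0$, then $B$ has rank one and $\|B\|=\|z\|\,\|x^*\|/|\langle z,y^*\rangle|$.*

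(b) *If $z=0$ and $y^*\neq0$, then $B$ has rank one and $\|B\|\le2\|x^*\|/\|y^*\|$.*

(c) *If $w$ and $w^*$ are $\alpha$-flat, then $B$ has rank two and $\|B\|<5\alpha$.*

*Proof.* By (2.2) it is enough that $Bx=z$ and $B^*y^*=x^*$. Choose $b$ with $\langle b,y^*\rangle=1$ and $\|b\|\le2/\|y^*\|$. In case (c) choose also $\xi$ with $\langle x,\xi\rangle=1$ and $\|\xi\|=1/\|x\|$. Since $\langle x,x^*\rangle=\langle z,y^*\rangle$, the transformations

$$\frac{x^*\otimes z}{\langle z,y^*\rangle},\qquad x^*\otimes b,\qquad \xi\otimes z+(x^*-\langle z,y^*\rangle\xi)\otimes b$$

serve in the three cases. ∎

These bounds do not change when $w^*$ is multiplied by a positive number.

**3. Existence of critical pairs.** For real $\mu>\inf\Phi$, let $S_\mu=\{w:\Phi(w)\le\mu\}$, and let $T_\mu$ be the closed convex cone generated by $S_\mu$.

LEMMA 2. *Let $\mu>\inf\Phi$ be real.*

(a) *If $\mu<\Phi(0)$, every $w\in T_\mu\setminus R$ has a positive multiple in $S_\mu$.*

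(b) *Suppose $w\in S_\mu$, $w^*\notin K$, and $[v,w^*]\le0=[w,w^*]$ for all $v\in S_\mu$. Then $(w,\lambda w^*)$ is critical, of value $\mu$, for some $\lambda>0$.*

*Proof.* (a) Write $w=\lim t_iw_i$ with $t_i>0$ and $w_i\in S_\mu$. The closed set $S_\mu$ omits $0$, so the $t_i$ are bounded, and we may assume $t_i\to t$. For $w^*\in\operatorname{dom}\Psi$ we have $[t_iw_i,w^*]\le t_i(\mu-\Psi(w^*))$. Thus $t=0$ would give $w\in R$. Hence $t>0$ and $w/t\in S_\mu$.

(b) Take $u\in\operatorname{dom}\Phi$ with $[u,w^*]>0$. If $\Phi(v)<\mu$, then $(1-\theta)v+\theta u\in S_\mu$ for small $\theta>0$, and therefore $[v,w^*]<0$. It follows that the nondecreasing convex function

$$\varphi(\tau)=\inf\{\Phi(v):[v,w^*]\ge\tau\}$$

satisfies $\varphi(0)=\mu=\Phi(w)$. Since $\varphi([u,w^*])<+\infty$, it has a subgradient $\lambda\ge0$ at $0$. So $\Phi(v)\ge\mu+\lambda[v,w^*]$ for all $v$, with equality at $w$. This says that $\Psi(\lambda w^*)=\mu$. Finally $\lambda\neq0$, because $\inf\Phi<\mu$. ∎

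We use Ekeland's principle [9] in the following form. Let $G$ be continuous and bounded below on a closed set $T\subset W$, let $v\in T$, and let $\delta>0$. Then some $w\in T$ satisfies $G(w)+\delta\|w-v\|\le G(v)$ and minimizes $G+\delta\|\cdot-w\|$ over $T$.

The next lemma produces a critical pair whose second member points in nearly a prescribed set of directions.

LEMMA 3. *Let $\Omega\subset W^*$ be nonempty, convex and weak\* compact, and put $m(v)=\min_{v^*\in\Omega}[v,v^*]$. Suppose that*

(i) *$m(u)>0$ for a certain $u\in\operatorname{dom}\Phi$;*

(ii) *$m\le0$ on $S_\nu$ for a certain real $\nu>\inf\Phi$.*

*Then for each $\eta>0$ there are a critical pair $(w,\lambda w^*)$, with $\lambda>0$ and value in $[\nu,\Phi(u)]$, and a point $\bar w^*\in\Omega$, such that*

$$\|w^*-\bar w^*\|\le\eta,\qquad [w,\bar w^*]=m(w)\ge0 .$$

*A vector $u$ as in* (i) *exists if $\Omega\cap K=\emptyset$. Condition* (ii) *holds with $\nu=\Psi(w_0^*)$ if $w_0^*\in\Omega$ and $\Psi(w_0^*)>\inf\Phi$.*

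*Proof.* The last assertion follows from (2.1). If $\Omega\cap K=\emptyset$, separation gives a vector in the polar of $K$ at which $m$ is positive. That polar is the closed cone generated by $\operatorname{dom}\Phi$. Since $m$ is continuous and positively homogeneous, (i) follows.

Now assume (i) and (ii). Choose $0<\delta\le\eta/2$ with $m(u)>2\delta\|u\|$, and put

$$G(v)=\delta\|v\|-m(v),\qquad \mu=\inf\{\Phi(v):G(v)<0\}.$$

The function $G$ is continuous and sublinear, and $\nu\le\mu\le\Phi(u)$. The points $\theta u$ with $\theta\downarrow0$ show also that $\mu\le\Phi(0)$. The set $\{\Phi<\mu\}$ is nonempty, hence dense in $S_\mu$, and $G\ge0$ there. So $G\ge0$ on $T_\mu$.

We claim that some $w\in S_\mu$ with $m(w)\ge0$ minimizes $G+\delta\|\cdot-w\|$ over $T_\mu$. If $\mu=\Phi(0)$, take $w=0$. Suppose $\mu<\Phi(0)$. Choose $v_0$ with $\Phi(v_0)<\mu$, and $v_i$ with $G(v_i)<0$ and $\Phi(v_i)\to\mu$. For suitable $\theta_i\to0$ the points $v_i'=(1-\theta_i)v_i+\theta_iv_0$ lie in $S_\mu$. They stay away from $0$, while $G(v_i')\le\theta_iG(v_0)\to0$. Thus $G(v)<\delta\|v\|$ for some $v\in S_\mu$. Ekeland's principle gives $w\in T_\mu$ which has the minimizing property and satisfies

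$$G(w)<\delta\|v\|-\delta\|w-v\|\le\delta\|w\| .$$

That is, $m(w)>0$. But $m\le0$ on $R$, by (ii) and the inclusion $S_\nu+R\subset S_\nu$. Hence $w\notin R$. By Lemma 2(a) a positive multiple of $w$ lies in $S_\mu$, and by homogeneity that multiple proves the claim.

The sum rule for subdifferentials now gives a normal $w^*$ to $T_\mu$ at $w$, and a point $\bar w^*\in\Omega$ with $[w,\bar w^*]=m(w)$, such that $\|w^*-\bar w^*\|\le2\delta$. Since $T_\mu$ is a cone, $[v,w^*]\le0=[w,w^*]$ for $v\in S_\mu$. Also $[u,w^*]\ge m(u)-2\delta\|u\|>0$, so $w^*\notin K$. Lemma 2(b) completes the proof. ∎

**4. Consequences of instability.** A failure of stability supplies the flat points from which small perturbations will be made.

LEMMA 4. (a) *If $d<\Phi(0)$, then $S_\mu$ is grazing for every real $\mu>d$.*

(b) *If $d<\Phi(0)$ and* (P) *is not stably set, then $\{\Psi>d\}$ is grazing.*

(c) *If $\operatorname{dom}\Phi$ is grazing and* (P) *is not stably set, then $\{\Phi<p\}$ is grazing.*

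*Proof.* (a) Suppose that $\|x\|\le c\|z\|$ on $S_\mu$. Since $\Phi$ has a continuous affine minorant, $h(z)\ge-c'(1+\|z\|)$ for some $c'$ and all $z$. The lower semi-continuous hull of $h$ is then proper, so there are points $(x_i,z_i)$ with $z_i\to0$ and $\Phi(x_i,z_i)\to d$. They eventually lie in $S_\mu$, whence $x_i\to0$. This gives $\Phi(0)\le d$, a contradiction.

(b) Suppose that $\|y^*\|\le c\|x^*\|$ on $\{\Psi>d\}$. The function $\psi(x^*)=\sup_{y^*}\Psi(x^*,y^*)$ is concave, and $\psi(0)=d$. By weak\* compactness, the supremum is attained whenever it exceeds $d$. For real $\mu>d$, the intersection of $\{\psi\ge\mu\}$ with a closed ball is therefore the projection of a weak\* compact set. By the Krein–Šmulian theorem, $\{\psi\ge\mu\}$ is weak\* closed.

Thus $\max\{\psi,d\}$ is weak\* upper semi-continuous and never $+\infty$. The upper semi-continuous hull of $\psi$ is consequently proper, with value $d$ at $0$. By biconjugation and (2.1),

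$$d=\inf_x\sup_{x^*}\{\psi(x^*)+\langle x,x^*\rangle\}=\inf_x\Phi(x,0)=p .$$

This number is finite, since it is less than $\Phi(0)$ and (P) is not stably set.

Take $y_i^*$ with $\Psi(0,y_i^*)\to d$, and $w^*$ with $\Psi(w^*)>d$. For suitable $\theta_i\to0$ the points $(1-\theta_i)(0,y_i^*)+\theta_iw^*$ lie in $\{\Psi>d\}$. Their first components tend to $0$, so by our supposition their second components do too. Hence $\Psi(0)\ge d=p$, and (P) is stably set by (2.3). This is a contradiction.

(c) By (2.3), $p>\inf\Phi$. There is nothing to prove if $p=+\infty$.

Suppose $p<\Phi(0)$. A minimizing sequence $(x_i)$ for (P) eventually stays away from $0$. Take $v$ with $\Phi(v)<p$. For suitable $\theta_i\to0$ the points $(1-\theta_i)(x_i,0)+\theta_iv$ lie in $\{\Phi<p\}$, and they show that this set is grazing.

There remains the case where $p=\Phi(0)$ is finite. Suppose that $\Phi\ge p$ at all $\alpha$-flat points. Choose $u\in\operatorname{dom}\Phi$ and $\delta>0$ such that the closed ball of radius $\delta$ about $u$ consists of $\alpha$-flat points. If $0<\|w\|\le\delta$ and $\theta=\|w\|/\delta$, then $(\theta u+w)/2$ is $\alpha$-flat, so

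$$2p\le\Phi(\theta u)+\Phi(w)\le p+\theta(\Phi(u)-p)+\Phi(w).$$

Thus $\Phi(w)\ge p-c\|w\|$ near $0$ for some $c$, and by convexity the same holds everywhere. At points which are not $\alpha$-flat, $\|w\|\le(1+1/\alpha)\|z\|$. Therefore $h(z)\ge p-c(1+1/\alpha)\|z\|$, and (P) is stably set. This is again a contradiction. ∎

**5. Perturbations of rank one.** In this section $\varepsilon>0$ is fixed, and $B$ is called *admissible* if it has rank one and $\|B\|<\varepsilon$. We put

$$U=\{w^*:\Psi(w^*)>d\},\qquad N=\{y^*:(0,y^*)\in K\},$$

and we let $\pi$ be the projection of $W^*$ onto $E^*$.

The plan is to apply Lemma 3 to sets $\Omega$ shaped so that the resulting critical pair yields an admissible $B$. This fails only if all those sets meet $K$. In that event $K$ turns out to be large enough for the following construction.

LEMMA 5. *Suppose $K$ is grazing. Let $\Psi(w_i^*)\to\Phi(0)$, where $\pi w_i^*\in\pi K$ for $i=1,2,\dots$. Assume either that every $w_i^*$ lies in $K$, or that $\pi$ is not one-to-one on $K$. Then $\sup(\mathrm P^*_B)=\Phi(0)$ for some admissible $B$.*

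*Proof.* In the first case put $k_i=w_i^*$ and $k_0=0$. In the second case choose $k_i\in K$ with $\pi k_i=\pi w_i^*$, and choose $k_0\in K$ and $e^*\ne0$ with $k_0\pm(0,e^*)\in K$.

Let $k\in K$ be $\varepsilon$-flat. Take $c_i>0$ so small that

$$\bar k=(\bar x^*,\bar y^*)=k+\sum_{i\ge0}c_ik_i$$

converges absolutely and is $\varepsilon$-flat. The vectors $b$ with $\|b\|\,\|\bar x^*\|<\varepsilon\langle b,\bar y^*\rangle$ form a nonempty open cone. Choose one with $\langle b,\bar y^*\rangle=1$ and, in the second case, with $\langle b,e^*\rangle\ne0$. Then $B=\bar x^*\otimes b$ is admissible. The subspace $L=\{(B^*y^*,y^*):y^*\in F^*\}$ contains $\bar k$.

Put $v_i^*=w_i^*+(\bar k/c_i-k_i)$. The term in parentheses lies in $K$, so $\Psi(v_i^*)\ge\Psi(w_i^*)$. In the first case $v_i^*=\bar k/c_i\in L$.

In the second case $\pi v_i^*=\bar x^*/c_i$, so $v_i^*+(0,\sigma e^*)\in L$ for a suitable real $\sigma$. For $t\ge|\sigma|/c_0$ we have $t\bar k+(0,\sigma e^*)\in K$. Hence $v_i^*+t\bar k+(0,\sigma e^*)$ is a point of $L$ at which $\Psi\ge\Psi(w_i^*)$.

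In both cases the supremum of $\Psi$ on $L$ is $\Phi(0)$. ∎

LEMMA 6. *Suppose that $N=\{0\}$ and that no admissible $B$ gives $\min(\mathrm P_B)=\max(\mathrm P^*_B)$. Let $(x_0^*,y_0^*)\in U$ be $(\varepsilon/2)$-flat. Let $Q$ be the cone generated by the closed ball about $y_0^*$ of radius $\rho=2\|x_0^*\|/\varepsilon$. Then $(x_0^*,y_0^*+e^*)\in K$ for some $e^*\in Q$, and $\|y_0^*+e^*\|\ge\|y_0^*\|$.*

*Proof.* We have $x_0^*\ne0$, because $\Psi(0,\cdot)\le d$. Hence $0<\rho<\|y_0^*\|$. It follows that $Q$, which we take to contain $0$, is weak\* closed, and that some $b\in F$ satisfies $\langle b,q\rangle\ge\|q\|$ on $Q$. The set $Y=y_0^*+Q$ is contained in $Q$. Its points have norm at least $\|y_0^*\|$, and

$$q\in Y,\ \|v^*\|\le\rho\quad\Longrightarrow\quad 2q+v^*\in Y.\tag{5.1}$$

Suppose that $\{x_0^*\}\times Y$ misses $K$. For each integer $j>\|y_0^*\|$ apply Lemma 3 with

$$\Omega=\{x_0^*\}\times\{q\in Y:\|q\|\le j\},\qquad \nu=\Psi(x_0^*,y_0^*),\qquad\eta=1/j .$$

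We obtain critical pairs $(w_j,\lambda_jw_j^*)$ of value at least $\nu$, where $w_j=(x_j,z_j)$. We also obtain points $q_j$ which maximize $\langle z_j,\cdot\rangle$ over $\{q\in Y:\|q\|\le j\}$ and satisfy $\|w_j^*-(x_0^*,q_j)\|\le1/j$.

The $q_j$ are bounded. Otherwise there is a subnet along which $\|q_j\|\to\infty$, the numbers $t_j=\lambda_j\|q_j\|$ tend to some $t\in[0,\infty]$, and $w_j^*/\|q_j\|$ tends weak\* to a point $(0,q)$. Here $\langle b,q\rangle\ge1$, so $q\neq0$. If $t$ is finite, upper semi-continuity gives $\Psi(0,tq)\ge\nu>d$, which is impossible. If $t=\infty$, divide the inequality

$$[v,\lambda_jw_j^*]\le\Phi(v)-\nu\qquad(v\in\operatorname{dom}\Phi)$$

by $t_j$. In the limit we get $q\in N$, which is also impossible.

For large $j$, then, $\|q_j\|<j$, so $q_j$ maximizes $\langle z_j,\cdot\rangle$ over the whole convex set $Y$. By (5.1),

$$\langle z_j,q_j\rangle\le-\rho\|z_j\| .$$

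Apply Lemma 1(a) if $z_j\ne0$, and Lemma 1(b) if $z_j=0$. We get a $B$ of rank one with $\min(\mathrm P_B)=\max(\mathrm P_B^*)$, whose norm is at most

$$\frac{\|x_0^*\|+1/j}{\rho-1/j}\qquad\text{or}\qquad\frac{2(\|x_0^*\|+1/j)}{\|y_0^*\|-1/j}$$

respectively. Both bounds are less than $\varepsilon$ for large $j$, contrary to the hypothesis. ∎

LEMMA 7. *If $U$ is grazing, some admissible $B$ gives either $\min(\mathrm P_B)=\max(\mathrm P_B^*)$ or $\sup(\mathrm P^*_B)=\Phi(0)$.*

*Proof.* Suppose first that $N$ contains some $n^*\neq0$. Then $K$ is grazing, and $\pi$ is not one-to-one on $K$. If $\pi U\subset\pi K$, Lemma 5 applies. Otherwise take $(x_0^*,y_0^*)\in U$ with $x_0^*\notin\pi K$. Choose $\rho>\max\{1,\|y_0^*\|\}$ with $(\|x_0^*\|+1)/(\rho-1)<\varepsilon$. Apply Lemma 3 with $\eta=1$ and

$$\Omega=\{x_0^*\}\times\{y^*:\|y^*\|\le\rho\}.$$

The resulting critical pair $(w,\lambda w^*)$ satisfies

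$$\|x^*\|\le\|x_0^*\|+1,\qquad\langle z,y^*\rangle\ge(\rho-1)\|z\| .$$

If $z\ne0$, Lemma 1(a) gives the required $B$. If $z=0$, the pair $(w,\lambda w^*+t(0,n^*))$ is critical for every $t>0$, by (2.1) and (2.4). Lemma 1(b) then gives the required $B$ when $t$ is large.

Suppose now that $N=\{0\}$. We may assume that the first alternative holds for no admissible $B$. Since $U$ is grazing, Lemma 6 shows that $K$ is grazing. Choose $k_j=(a_j^*,b_j^*)\in K$ with $a_j^*\to0$ and $\|b_j^*\|=1$.

Let $w^*$ be any point of $U$. Then $\Psi(w^*+jk_j)\ge\Psi(w^*)$. For large $j$ the point $w^*+jk_j$ is $(\varepsilon/2)$-flat, and its radius $\rho$ in Lemma 6 is $o(j)$. That lemma gives

$$w^*+jk_j+(0,e_j^*)\in K,\qquad e_j^*=t_j(b_j^*+v_j^*),\quad t_j\ge0,\quad \|v_j^*\|\to0 .\tag{5.2}$$

In particular $\pi(w^*+jk_j)\in\pi K$. Now $\Psi(w^*)$ can be taken arbitrarily near $\Phi(0)$. So Lemma 5 finishes the proof unless $\pi$ is one-to-one on $K$.

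Assume that it is. For large $i$ and $j$, the cone $K$ contains both

$$w^*+ik_i+jk_j+(0,e_i^*)\quad\text{and}\quad w^*+ik_i+jk_j+(0,e_j^*).$$

Thus the $e_j^*$ have a common value $e^*$. If $e^*\ne0$, then (5.2) shows that $b_j^*\to e^*/\|e^*\|$ in norm. This puts $e^*$ in $N$, which is impossible. Hence $e^*=0$, the points $w^*+jk_j$ lie in $K$, and Lemma 5 applies again. ∎

THEOREM 1. *Suppose* (P) *is not stably set. For every $\varepsilon>0$ there is a $B$ of rank one with $\|B\|<\varepsilon$ such that $(\mathrm P^*_B)$ is stably set, that is,*

$$\min(\mathrm P_B)=\sup(\mathrm P^*_B).$$

*Moreover, $B$ can be chosen so that either both perturbed programs have solutions, or their common extremum is $f(0)-g(0)\in(-\infty,+\infty]$.*

*Proof.* If $d=\Phi(0)$, take $B=0$ and use (2.3). Otherwise $U$ is grazing by Lemma 4(b), and the conclusion follows from Lemma 7 and (2.3). ∎

COROLLARY. *Every $A$ has perturbations $B$ of rank one and arbitrarily small norm for which $\inf(\mathrm P_B)=\sup(\mathrm P_B^*)$. In particular, for fixed $f$ and $g$, the transformations without a duality gap are dense in the operator norm.*

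The corollary covers linear programs over arbitrary closed convex cones in Banach spaces, since these are instances of (P) by [14, §3].

**6. The distance to stability.** We turn to the stability of $(\mathrm P_B)$ itself. Put

$$\kappa=\inf\{\|Ax-y\|/\|x\|:x\in C,\ x\ne0,\ y\in D\},$$

with $\kappa=+\infty$ if $C=\{0\}$. Thus $\kappa=0$ means that $\operatorname{dom}\Phi$ is grazing. This holds if some $x\ne0$ satisfies the constraints of (P). By (2.3) and Lemma 4(a) it also holds if (P\*) is not stably set, and hence whenever there is a duality gap.

THEOREM 2. *Suppose* (P) *is not stably set.*

(a) *If $\|B\|<\kappa$, then $(\mathrm P_B)$ is not stably set.*

(b) *If $\kappa=0$, then for every $\varepsilon>0$ there is a $B$ of rank two with $\|B\|<\varepsilon$ such that $(\mathrm P_B)$ is stably set, that is, $\inf(\mathrm P_B)=\max(\mathrm P^*_B)$.*

*Proof.* (a) On $\operatorname{dom}\Phi$ we have $\|x\|\le\|z\|/\kappa$, and so

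$$(1-\|B\|/\kappa)\|z\|\le\|z-Bx\|\le2\|z\|.$$

Only $x=0$ can satisfy the constraints of $(\mathrm P_B)$. Thus $(\mathrm P_B)$ is stably set exactly when $\Phi(0)$ is finite and $\Phi(x,z)\ge\Phi(0)-c\|z-Bx\|$ for some $c$. By the displayed inequalities, this condition is equivalent to the one for $B=0$.

(b) Let $\alpha=\varepsilon/5$, and let $V$ be the set of $\alpha$-flat points at which $\Phi<\Phi(0)$. It is nonempty by Lemma 4(c).

Suppose first that $V\subset R$. Fix $r\in V$, and take $w_i$ with $\Phi(w_i)<\Phi(0)$ and $\Phi(w_i)\to\inf\Phi$. After adding large multiples of $r$, we may assume that $w_i\in V$. For sufficiently small $c_i>0$, the series $\bar w=r+\sum c_iw_i$ converges to an $\alpha$-flat point. By (2.4), $\Phi(\bar w/c_i)\le\Phi(w_i)$. Let $B$ have rank one and norm less than $\alpha$, with $\bar w$ on its graph. Then $\inf(\mathrm P_B)=\inf\Phi$, and (2.3) applies.

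Otherwise take $u=(x_0,z_0)\in V\setminus R$ and put $\mu=\Phi(u)$. Let $B_0$ have rank one, with $\|B_0\|<\alpha$ and $B_0x_0=z_0$. We may assume that $(\mathrm P_{B_0})$ is not stably set. By (2.3) there is a real $\nu$ with

$$\inf\Phi<\nu<\inf(\mathrm P_{B_0})\le\mu<\Phi(0).$$

No multiple of $u$ lies in $S_\nu$, so $u\notin T_\nu$ by Lemma 2(a). Also $0\notin S_\nu$. Take a functional which is at most $-2$ on $S_\nu$, and add a large multiple of one separating $u$ from $T_\nu$. We get $w_1^*$ with

$$[v,w_1^*]\le-2\quad(v\in S_\nu),\qquad[u,w_1^*]\ge2 .\tag{6.1}$$

For $j\ge\|x_0\|$ consider the convex set

$$Z_j=\{z-B_0x:(x,z)\in S_\mu,\ \|x-x_0\|\le j\}.$$

The function $h$ belonging to $(\mathrm P_{B_0})$ is at most $\mu$ on $Z_j$, so $0$ is not interior to $Z_j$. We now use a lemma of Robinson [13]: if a closed convex subset of $E\times F$ has bounded projection on $E$, then its projection on $F$ has the same interior as the closure of that projection. Hence there is a vector of norm less than $1/j$ outside the closure of $Z_j$. Separation gives $y_j^*$ with $\|y_j^*\|=j$ and $\langle\cdot,y_j^*\rangle\ge-1$ on $Z_j$.

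By convexity along segments issuing from $u$,

$$\langle z-B_0x,y_j^*\rangle\ge-1-\|x-x_0\|/j\qquad\text{for all }(x,z)\in S_\mu .$$

By the sandwich theorem, the right side may be replaced by $-1+\langle x-x_0,a^*\rangle$ for some $a^*$ with $\|a^*\|\le1/j$. Then $w_2^*=(B_0^*y_j^*+a^*,\,y_j^*)$ satisfies

$$[v,w_2^*]\le2\quad(v\in S_\mu),\qquad[u,w_2^*]\ge-1 .\tag{6.2}$$

For $\gamma>0$ let

$$\Omega=w_1^*+w_2^*+\{v^*:\|v^*\|\le\gamma,\ [u,v^*]=0\}.$$

Here $m(v)=[v,w_1^*+w_2^*]-\gamma\operatorname{dist}(v,\mathbb Ru)$. By (6.1) and (6.2), $m(u)\ge1$ and $m\le0$ on $S_\nu$. Lemma 3, with $\eta=1$, gives a critical pair $(w,\lambda w^*)$ such that $w\in S_\mu$ and

$$\gamma\operatorname{dist}(w,\mathbb Ru)\le\Big(\|w_1^*\|+\frac2{\operatorname{dist}(0,S_\mu)}\Big)\|w\|,\qquad\|w^*-w_2^*\|\le\|w_1^*\|+\gamma+1 .$$

The constant in the first inequality depends on neither $\gamma$ nor $j$. Since $u$ is $\alpha$-flat and $w\ne0$, we can fix $\gamma$ so large that this inequality forces $w$ to be $\alpha$-flat. Since $\|B_0\|<\alpha$, we can then take $j$ so large that the second inequality forces $w^*$ to be $\alpha$-flat. Lemma 1(c) gives the required $B$. ∎

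COROLLARY. *If* (P) *is not stably set, then*

$$\inf\{\|B\|:(\mathrm P_B)\text{ is stably set}\}=\kappa .$$

*Proof.* Part (a) gives one inequality. If $\alpha>\kappa$, there is a $B_0$ of norm less than $\alpha$ for which some $x\ne0$ satisfies the constraints of $(\mathrm P_{B_0})$. Either that program is stably set, or part (b) applies to it. ∎

When there is a gap, then, we may choose which of the two programs to stabilize. The difference in rank between Theorems 1 and 2 is explained by reflexivity.

THEOREM 3. *If $E$ and $F$ are reflexive, the $B$ in Theorem* 2(b) *can be taken of rank one. If $E$ is not reflexive and $F$ is any infinite-dimensional Banach space, there is a program with a duality gap for which no sufficiently small $B$ of rank one makes $(\mathrm P_B)$ stably set.*

*Proof.* Let $E$ and $F$ be reflexive. Consider the program of type (P) with data $-g^*$, $-f^*$ and $A^*$. Its two functions are

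$$\Phi'(y^*,x^*)=-\Psi(x^*,y^*),\qquad\Psi'(z,x)=-\Phi(-x,-z).$$

Its set $U$ is $\{(z,x):\Phi(-x,-z)<p\}$, which is grazing by Lemma 4(c). Lemma 7 and (2.3) give an arbitrarily small perturbation of $A^*$, of rank one, for which this program attains its infimum without a gap. By reflexivity the perturbation is $B^*$ for some $B$ of rank one. The conclusion then reads $\max(\mathrm P^*_B)=\inf(\mathrm P_B)$.

The second assertion is proved in Example 1 below. ∎

**7. Values inside the gap.** In general the common extremum cannot be prescribed. In [14, §7, Example 1] we have $p=0$ and $d=-1$. For small $B$ in that example, $\inf(\mathrm P_B)$ is $-1$ if the first coordinate of $B(0,1)$ is positive, and $0$ otherwise. The next theorem shows that such a jump requires nearly flat directions of recession.

THEOREM 4. *Suppose that neither $R$ nor $K$ is grazing. For every real $\mu$ with $d<\mu<p$ and every $\varepsilon>0$, there is a $B$ of rank one with $\|B\|<\varepsilon$ and*

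$$\min(\mathrm P_B)=\max(\mathrm P_B^*)=\mu .$$

*Proof.* Choose $0<\delta<1/2$ so small that $2\delta<\varepsilon$ and neither cone has a $2\delta$-flat point. By Lemma 4(a) there is a $\delta^2$-flat point $v=(x_0,z_0)\in S_\mu$. Apply Ekeland's principle to $G(x,z)=\|z\|$ on $T_\mu$. We obtain $w=(x,z)$ which minimizes $G+\delta\|\cdot-w\|$ over $T_\mu$ and satisfies

$$\|z\|+\delta\|w-v\|<\delta^2\|x_0\| .$$

Then $\|x\|>(1-\delta)\|x_0\|$, so $w$ is $2\delta$-flat and $w\notin R$. By Lemma 2(a) we may rescale $w$ to lie in $S_\mu$. Since $\mu<p$, we have $z\neq0$.

The sum rule gives a normal $w^*=(x^*,y^*)$ to $T_\mu$ at $w$ with

$$\|x^*\|\le\delta,\qquad\langle z,y^*\rangle\ge(1-\delta)\|z\| .$$

This normal is $2\delta$-flat, so it is not in $K$. Lemmas 2(b) and 1(a) now give the required $B$, with $\|B\|\le\delta/(1-\delta)$. ∎

COROLLARY. *The conclusion of Theorem 4 holds if $C$ and $D$ are dense and the level sets of $(x,y)\mapsto f(x)-g(y)$ contain no half-line.*

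*Proof.* Under these assumptions $K=\{0\}$ and $R=\{0\}$. ∎

Gaps of this kind occur already in Hilbert space. Take $E=F=\ell_2$ and

$$(Ax)_n=4^{-n}x_n,\qquad f(x)=\sup_n2^{-n}|x_n|,\qquad g(y)=-2\sup_n|2^ny_n-1| .$$

The assumptions of the corollary hold. Since $2^{-n}x_n\to0$, we have $p=2$. The first coordinates alone give $h(z)\ge1-2\|z\|$. The vectors $x=(2,4,\dots,2^k,0,\dots)$ and $y=(2^{-n})$ give $f(x)-g(y)=1$, with $y-Ax\to0$ as $k\to\infty$. Hence $d=1$.

**8. Counterexamples.** The first example completes the proof of Theorem 3. The other two mark the limits of Theorem 1.

EXAMPLE 1. (Rank two is needed.) Let $E$ be nonreflexive and $F$ infinite-dimensional. Then $E$ contains a bounded basic sequence on which some $\xi\in E^*$ is identically $1$ (see Singer [15], or apply [1, Theorem 1.5.6] to a closed ball in a hyperplane $\{\xi=1\}$). Label its members $e$, $u_n$ ($n\ge1$) and $v_k$ ($k\ge0$). Extend the coefficient functionals of the $v_k$ to a bounded sequence $(v_k^*)$ in $E^*$. Let $(y_k)$ be a normalized basic sequence in $F$.

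Enumerate the rationals in $(0,1)$ as $(\tau_n)$. For nonnegative $a\in\ell_1$ put

$$m_k(a)=\sum_na_n\tau_n^k,\qquad Ja=\sum_na_nu_n+\sum_k2^{-k}m_k(a)v_k .$$

Let $D=\{0\}$ and $g(0)=0$, and define

$$C=\{te+Ja: a\ge0,\ t>0,\ t\,m_0(a)\ge1\},$$

$$f(te+Ja)=\sum_n2^{-n}a_n\ \text{ on }C,\qquad Ax=\sum_k2^{-k}\langle x,v_k^*\rangle y_k .$$

If a sequence of vectors with nonnegative coefficients converges in $E$, then each coefficient converges. The functional $\xi$ shows that the sums of the coefficients converge to the sum of the limits. So the coefficient sequences converge in $\ell_1$. It follows that the convex set $C$ is closed and that $f$ is continuous on it.

We have $A(te+Ja)=\sum4^{-k}m_k(a)y_k$. This vector determines all moments of the measure $\sum a_n\delta_{\tau_n}$, and so it determines $a$. There are also constants $c_1$ and $c_2$ with

$$\|Ja\|\le c_1m_0(a),\qquad m_0(a)\le c_2\|AJa\| .\tag{8.1}$$

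Thus $A$ does not vanish on $C$, and $p=+\infty$. Taking $t=n$ and $a$ a mass $1/n$ at $\tau_n$, we get points of $C$ along which both $f$ and $A$ tend to $0$. So $d\le0$, and there is a gap.

Let $B$ have rank one, with $\|B\|\le1/(2c_1c_2)$. If $(\mathrm P_B)$ is inconsistent, it is not stably set. Otherwise $(A+B)\bar x=0$ for some $\bar x=\bar te+J\bar a\in C$. Then $B=-\beta\otimes A\bar x$, where $\langle\bar x,\beta\rangle=1$. By (8.1),

$$|\langle Ja,\beta\rangle|\le\tfrac12\qquad\text{whenever }m_0(a)=m_0(\bar a).\tag{8.2}$$

In particular $\frac12\le\bar t\langle e,\beta\rangle\le\frac32$.

Let $x=te+Ja$ satisfy the constraints of $(\mathrm P_B)$, and put $s=\langle x,\beta\rangle$. Then $Ax=sA\bar x$, so $s>0$ and $a=s\bar a$. Applying $\beta$ gives $t=s\bar t$. Hence $x=s\bar x$ with $s^2\bar t\,m_0(\bar a)\ge1$. Since $f(\bar x)>0$, we conclude that $\inf(\mathrm P_B)>0$.

Now form $a^i$ from $\bar a$ by moving each mass a distance less than $1/i$, to a rational of index greater than $i$. Then

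$$m_0(a^i)=m_0(\bar a),\qquad AJa^i\to A\bar x,\qquad\sum_n2^{-n}a^i_n\to0 .$$

Choose $t_i$ with $\langle t_ie+Ja^i,\beta\rangle=1$. By (8.2), $t_i\ge\bar t/3$, so $x_i=2(t_ie+Ja^i)$ lies in $C$. We have $(A+B)x_i\to0$ and $f(x_i)\to0$. For each $y^*$ the maximand of $(\mathrm P^*_B)$ is at most $f(x_i)-\langle(A+B)x_i,y^*\rangle$. Therefore $\sup(\mathrm P_B^*)\le0<\inf(\mathrm P_B)$, and again $(\mathrm P_B)$ is not stably set.

EXAMPLE 2. (The two programs cannot always be stabilized together.) Let $E=F=\mathbb R$, $A=0$, $f(x)=-\log x$ and $g(y)=\log y$, with $C=D=(0,\infty)$. Then $p=+\infty$ and $d=-\infty$. We have $\inf(\mathrm P_B)=-\infty$ for $B>0$ and $\inf(\mathrm P_B)=+\infty$ for $B\le0$. No $(\mathrm P_B)$ has a solution, so the second alternative in Theorem 1 cannot be dropped.

EXAMPLE 3. (A gap can be generic.) Let $E=\ell_3$ and $F=\ell_2$. Let $f=\xi$ be a nonzero continuous linear functional, and let $D=\{y_0\}$ with $y_0\ne0$ and $g(y_0)=0$. Then (P) is consistent exactly when $y_0\in A(E)$, and (P\*) exactly when $\xi\in A^*(F^*)$.

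For each $j$, the set of $A$ such that $Ax=y_0$ for some $\|x\|\le j$ is closed, by weak compactness. It has no interior point. Indeed, every $A$ is compact by Pitt's theorem (see [1] or [5]), and so is a limit of transformations $A_0$ of finite rank. Each such $A_0$ is in turn a limit of transformations $SA_0$ with $S$ invertible and $S^{-1}y_0\notin A_0(E)$. The same reasoning applies to $A^*$ and $\xi$.

Hence $p=+\infty$ and $d=-\infty$ for a residual set of $A$. The dense set furnished by the corollary to Theorem 1 can therefore be of the first category.
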